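# Convergence to Local Minima of Online Policy-Gradient Learning with a Dithered Baseline, for Softmax Decoders and Smooth Convex Subanalytic Losses

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the online policy-gradient method of Dick and Scheffer, which trains a structured-prediction model together with the controller of its decoder. Its convergence theorem leaves open whether the method ends at a minimum or at a saddle. We consider log-linear softmax policies and losses that are convex, Lipschitz, smooth, and subanalytic. We add a random sign with a prescribed amplitude to the baseline, which keeps the gradient estimate unbiased. We prove that the iterates then converge almost surely to a connected set of local minimizers, however degenerate the saddles are. The result covers all Robbins–Monro step sizes with an unbounded amplitude, and the step sizes $(\log n)^{-\kappa}$, $\kappa>1$, with a constant amplitude. We also show that with bounded baselines the guarantee fails for every polynomial rate of decay of the step sizes.

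## 1 Introduction

When the output space of a structured-prediction problem cannot be searched exhaustively, a learned controller can select the outputs to be scored. Dick and Scheffer [7] train the controller and the scoring function in one stochastic gradient procedure. Their Theorem 1 asserts convergence with probability one for smooth bounded losses, bounded baselines, and Robbins–Monro step sizes. The underlying ODE argument does not distinguish minima from other stationary points.

The general theory of stochastic gradient methods offers several refinements. Larger step sizes are possible [2,15,20], and a Łojasiewicz inequality yields convergence to a single stationary point for suitable step sizes [6,23]. Sufficiently rich noise excludes *strict* saddles, at which the Hessian has a negative eigenvalue [4,20,22]. None of these results excludes a degenerate saddle, whose descent directions may be confined to a thin, curved channel.

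We exclude all non-minimizing stationary points for a class of models that contains the one used in [7]. The only change to the algorithm is the choice of baseline. Some change is necessary: with a bounded baseline and polynomially decaying step sizes, the method can converge to a saddle.

The main step is a lower bound on the probability of leaving a degenerate saddle. At noise temperature $\tau$, we obtain $\exp(-\tau^{-\delta})$ for every $\delta>0$. The noise may be discrete and anisotropic, and it only has to excite the parameters of the controller.

Section 2 fixes the setting, and Section 3 states the results. Section 4 derives two inequalities for perturbed gradient flows, which Section 5 uses to prove convergence. Section 6 gives the counterexample. Section 7 reviews related work, and Section 8 concludes.

## 2 Problem Setting

An *episode* consists of an example, drawn uniformly from a finite training set, and actions $a_1,\dots,a_{\bar T}$ from finite action sets. In each state of the decoder, action $a$ has a feature vector $\Psi(a)$ and is drawn with probability $\pi_\psi(a)\propto\exp(\psi^\top\Psi(a))$. The decoder is stopped after $t$ actions with probability $p_t$. It then incurs a loss $\ell_t(\phi)$ that depends on the example and on $a_1,\dots,a_t$. With $\theta=(\phi,\psi)$ and $\gamma_1,\gamma_2>0$, the objective is

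$$J(\theta)=\mathbb E_\psi\Big[\sum_t p_t\ell_t(\phi)\Big]+\gamma_1|\phi|^2+\gamma_2|\psi|^2. \tag{1}$$

A *baseline* $B_t$ is a measurable function of $\theta$, the example, and $a_1,\dots,a_{t-1}$.

We say *definable* for globally subanalytic [9]. A function is *locally definable* if its restriction to every closed ball is definable. Semialgebraic and real-analytic functions are locally definable, as are their sums and products.

**Assumption 1** Each loss is convex, Lipschitz, and locally definable, and has a locally Lipschitz gradient. The baselines are bounded whenever $\phi$ ranges over a bounded set.

This covers the averaged Huber-type hinge loss of [7, Section 7.2], that is, the squared hinge with its differentiable linear continuation. That loss is unbounded, and we do not need to truncate it.

A *component* is a connected component of $\{\nabla J=0\}$. For a locally definable $C^1$ function, each ball meets finitely many components, and the function is constant on each of them. If $J$ is coercive, components are therefore compact. A component $\mathcal K$ is *minimizing* if all its points are local minimizers. In this case, $J>J(\mathcal K)$ at all sufficiently close points outside $\mathcal K$.

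Throughout, $c$ and $C$ are positive constants that may change between occurrences, and $\asymp$ denotes equality up to such factors.

## 3 Online Policy Gradient with a Dithered Baseline

Fix $\kappa>1$, and let $t_n=\sum_{i<n}\alpha_i$ and $\tau(t)=(\log(2+t))^{-\kappa}$. We require deterministic step sizes $\alpha_n>0$ and amplitudes $b_n$ such that, for some $A\ge1$,

$$\sum_n\alpha_n=\infty,\qquad \sum_{n:\ \alpha_n>A\tau(t_n)}\alpha_n^2<\infty,\qquad b_n\asymp\max\Big\{1,\sqrt{\tau(t_n)/\alpha_n}\Big\}. \tag{2}$$

Every Robbins–Monro sequence satisfies the first two conditions. So does $\alpha_n\asymp(\log(n+2))^{-\kappa}$, for which $b_n$ can be constant. We call the indices in the second sum *exceptional*. For all other indices, $\alpha_nb_n^2\asymp\tau(t_n)$.

**Algorithm 1** Online policy gradient with a dithered baseline

For $n=0,1,\dots$:

1. Draw an episode under $\pi_{\psi_n}$ and an independent uniform sign $\zeta_n\in\{-1,1\}$.
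2. Let $D_n=\sum_tp_t\nabla\ell_t(\phi_n)$.
3. Let $E_n=\sum_t\nabla_\psi\log\pi_{\psi_n}(a_t)\big(\sum_{t'\ge t}p_{t'}\ell_{t'}(\phi_n)-B_t-b_n\zeta_n\big)$.
4. Let $\phi_{n+1}=\phi_n-\alpha_n(D_n+2\gamma_1\phi_n)$ and $\psi_{n+1}=\psi_n-\alpha_n(E_n+2\gamma_2\psi_n)$.

Without the term $b_n\zeta_n$, this is the algorithm of [7]. Baselines do not affect the expected update [7, Lemma 1]. Hence

$$\theta_{n+1}=\theta_n-\alpha_n(\nabla J(\theta_n)+\xi_n) \tag{3}$$

with martingale differences $\xi_n$.

**Lemma 1 (Averaging)** *If (2) holds and the martingale differences satisfy $|\xi_n|\le Cb_n$, then almost surely*

$$\sup_{m>n,\ t_m-t_n\le2}\Big|\sum_{n\le i<m}\alpha_i\xi_i\Big|\to0 .$$

*Proof* The exceptional terms form an $L^2$-bounded martingale, which converges. Consider the other terms with $t_i\in[k,k+3]$. By the maximal Azuma inequality, their partial sums exceed $\eta$ with probability at most $C\exp(-c\eta^2/\tau(k))$. This is summable in $k$ because $\kappa>1$. ∎

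**Theorem 1 (Convergence of Algorithm 1 to local minima)** *Under Assumption 1 and (2), and for any starting point, there is almost surely a minimizing component $\mathcal K$ with $\operatorname{dist}(\theta_n,\mathcal K)\to0$. In particular, the iterates are bounded and all their limit points are local minimizers of $J$.*

We derive this from a result on general recursions. Write $\theta=(x,y)$, and let $\Pi$ be the orthogonal projection onto the $y$-space. The $x$-space may be trivial.

**Theorem 2 (General recursion)** *Let $J$ be coercive and locally definable, with a locally Lipschitz gradient. Let it be strongly convex in $x$, uniformly in $y$. Assume (2), and let the iterates (3) be almost surely bounded, with martingale differences satisfying $|\xi_n|\le Cb_n$.*

*Assume that for every compact set there is $\lambda>0$ with the following property. Whenever $\theta_n$ lies in that set, the conditional law of $\xi_n$ consists of finitely many atoms of mass at least $\lambda$, and its covariance satisfies*

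$$\Sigma_n\succeq\lambda b_n^2\,\Pi. \tag{4}$$

*Then $\theta_n$ converges almost surely to a minimizing component.*

*Proof of Theorem 1 from Theorem 2* The $D_n$ are bounded and $\alpha_n\to0$, so the regularizer keeps $\phi_n$ in a deterministic bounded set. Softmax scores are bounded, and therefore $|\xi_n|\le Cb_n$. Moreover,

$$\psi_{n+1}=(1-2\gamma_2\alpha_n)\psi_n-\alpha_n\big(O(1)+\xi_n^\psi\big).$$

Apply summation by parts and Lemma 1 on successive time intervals of length between 1 and 2. On each late interval, $|\psi|$ contracts by a fixed factor, up to a bounded additive term. Thus $\psi_n$ is almost surely bounded.

Let $\mathcal V$ be spanned by the differences $\Psi(a)-\Psi(a')$ of actions available in a common reachable state. Let $y$ be the $\mathcal V$-component of $\psi$, and let $x$ consist of $\phi$ and the $\mathcal V^\perp$-component. The policy depends only on $y$, so $J$ is uniformly strongly convex in $x$. The other conditions on $J$ follow from (1).

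Let $S=\sum_t\nabla_\psi\log\pi_\psi(a_t)$. The independent sign adds $b_n^2\,\mathbb E[SS^\top]$ to the covariance. The summands of $S$ are martingale differences, so $\mathbb E[SS^\top]$ is the expected sum of the feature covariances in the visited states. On compact sets, all episodes have probabilities bounded away from zero. This gives (4) and the condition on the atoms. ∎

For $\alpha_n\asymp(\log(n+2))^{-\kappa}$, the same proof applies to the unchanged algorithm of [7], provided that its own sampling noise satisfies (4) with $b_n=1$.

## 4 Forced Gradient Flows

This section is deterministic. We bound how far a rough perturbation can push a gradient flow uphill, and we show that it can stall the flow near only boundedly many levels.

### 4.1 Geometric Tools

We use uniform finiteness, monotonicity, smooth cell decomposition, definable choice, and Hardt triviality for definable families [8,9]. In particular, two points in one connected component of a member of a definable family are joined within it by a curve from a definable family. We also need three further results.

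**Lipschitz stratifications.** Consider a definable family of closed sets of equal dimension. Each member has a filtration by closed sets $S^0\subset S^1\subset\cdots$, definable in the parameters, in which $S^j\setminus S^{j-1}$ is empty or a $j$-dimensional $C^1$ manifold. The filtrations can be chosen to satisfy Mostowski's conditions with constants independent of the member [14, Theorem 1.3.5].

We use two consequences. Let $q\in S^j$ and $\operatorname{dist}(q,S^{j-1})\ge\delta$, where $0<\delta\le1$. Let $P_q$ project orthogonally onto the tangent space $T_q$.

- (L1) $\|P_{q'}-P_q\|\le C|q'-q|/\delta$ for all $q'\in S^j$ with $|q'-q|\le\delta/4$.
- (L2) Each $v\in T_q$ is the value at $q$ of a vector field on the member that is tangent to all strata and has Lipschitz constant at most $C|v|/\delta$.

Property (L1) is one of Mostowski's conditions. For (L2), multiply $q'\mapsto P_{q'}v$ by a cutoff on $S^j$ and apply the extension property of Lipschitz stratifications [21, Proposition 1.5]. Its constant depends only on the ambient dimension and the constants in Mostowski's conditions.

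**Lipschitz selections** [11, Theorem 1.1]. Assign a nonempty compact convex subset of $\mathbb R^d$ to each point of a metric space. If every set of at most $2^d$ points admits an $L$-Lipschitz selection, then the whole space admits a $C_dL$-Lipschitz selection.

**Hausdorff limits** [19]. A Hausdorff limit of compact members of a bounded definable family is definable.

Now fix a definable family $\mathcal Q$ of $C^1$ functions, each defined on a compact convex subset of $\mathbb R^d$ with nonempty interior. We enlarge it to be closed under translations and positive rescalings of arguments and values. Constants may depend on $\mathcal Q$, but not on the member $Q$.

Let $m=2^d$ and $\mathbf 1=(1,\dots,1)\in\mathbb R^m$. For each $Q$, we stratify

$$\big(\{0\}\times\mathbb R\mathbf 1\big)\ \cup\ \bigcup_{i=1}^m\{(x,z)\in\operatorname{dom}Q\times\mathbb R^m: z_i=Q(x)\}. \tag{5}$$

**Lemma 2 (Test fields)** *For all $\delta,\eta\in(0,1]$ there are $r,L>0$ with the following property. Let $q\in S^j$ have distance at least $\delta$ from $S^{j-1}$ and at most $r$ from $(x_0,z_0\mathbf 1)$. Let $|v|,|\omega|\le1$, and let $(v,\omega\mathbf 1)$ have distance at most $r$ from $T_q$. Then on*

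$$\mathcal M=\{x\in\operatorname{dom}Q:|x-x_0|\le r,\ |Q(x)-z_0|\le r\}$$

*there is an $L$-Lipschitz field $w$ with $|w-v|\le\eta$ and $|\langle w,\nabla Q\rangle-\omega|\le\eta$.*

*Proof* Extend $P_q(v,\omega\mathbf 1)$ by (L2) to a field $(U,\omega_1,\dots,\omega_m)$. On a dense subset of the $i$-th hypersurface in (5), the top stratum coincides locally with that hypersurface. By continuity, $\langle U,\nabla Q\rangle=\omega_i$ on the whole hypersurface.

Given $x_1,\dots,x_m\in\mathcal M$, let $z=(Q(x_1),\dots,Q(x_m))$. The point $(x_i,z)$ lies on the $i$-th hypersurface and within $Cr$ of $q$. For small $r$, the vectors $U(x_i,z)$ therefore satisfy both required inequalities. Since $z$ is common to all these points, the vectors depend on $x_i$ with Lipschitz constant $C/\delta$. The two inequalities define compact convex sets, so the selection theorem applies. ∎

### 4.2 Energy Inequality

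Fix $\beta\in(1/2,1)$ and let $a=2\beta-1$. For a Lipschitz path $X:[0,T]\to\operatorname{dom}Q$, define its *forcing* and *forcing energy* by

$$M(t)=X(t)+\int_0^t\nabla Q(X(s))\,ds,\qquad e=T^a[M]_\beta^2,$$

where $[\cdot]_\beta$ is the Hölder seminorm. For $s<t$, let

$$F(s,t)=Q(X(t))-Q(X(s))+\frac{|X(t)-X(s)|^2}{2(t-s)}.$$

The next lemma is a form of Young's estimate [24]. In it, $\Delta$ denotes increments over $[0,T]$.

**Lemma 3 (Freezing a field)** *Suppose that $e\le E$ and that $F(s,t)\le E((t-s)/T)^a$ for all $s<t$. If $w$ is $L$-Lipschitz on the image of $X$, then*

$$\Big|\int_0^T\langle w,\nabla Q\rangle(X)\,dt+\langle w(X(0)),\Delta X-\Delta M\rangle\Big|\le CLT(|\Delta Q|+E).$$

*Proof* The integral equals $-\int\langle w(X),d(X-M)\rangle$. Its left Riemann sums on the dyadic partitions of orders $l-1$ and $l$ differ by at most $2L\sum_i(|\Delta_iX|^2+|\Delta_iM|^2)$, where $\Delta_i$ are the increments of order $l$. Summing the hypothesis on $F$ over this partition gives

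$$\sum_i|\Delta_iX|^2\le2T\big(2^{-l}|\Delta Q|+2^{-al}E\big).$$

Also, $\sum_i|\Delta_iM|^2\le T2^{-al}E$. Now sum over $l$. ∎

**Lemma 4 (Energy inequality)** *For all $Q\in\mathcal Q$ and all such paths, $F(s,t)\le C[M]_\beta^2(t-s)^a$.*

*Proof* Let $h=\sup_{s<t}F(s,t)/(t-s)^a$, which is finite. If the claim fails, there are $Q_n$ and $X_n$ with $h_n>n[M_n]_\beta^2$.

*Normalization.* Restrict to an interval on which the quotient is at least $h_n/2$. Dividing time by $T$, multiplying space by $\lambda$, and multiplying values by $\lambda^2T$ preserves the form of the problem. It multiplies $h$ and $[M]_\beta^2$ by the same factor. With $Z_n=Q_n(X_n)$, we may thus assume that the interval is $[0,1]$ and that

$$X_n(0)=0,\quad Z_n(0)=0,\quad h_n+|X_n(1)|^2=1,\quad [M_n]_\beta\to0.$$

From $h_n/2\le F_n(0,1)\le h_n$ we obtain $|Z_n(1)|\le1$ and

$$Z_n(1)+|X_n(1)|^2\ge\tfrac12. \tag{6}$$

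We also have $Z_n(t)-Z_n(s)\le(t-s)^a$ for $s<t$. It follows that $-2\le Z_n\le1$, and then that $|X_n(t)-X_n(s)|^2\le8(t-s)$.

*Limits.* Pass to a subsequence on which $X_n\to X$ uniformly and $Z_n$ converges at the rationals. By the one-sided bound, the limit has one-sided limits everywhere, and these agree outside a countable set. After a further extraction, $Z_n\to Z$ everywhere. Squeezing between nearby rationals shows that all but countably many $t$ are *regular*: for each $r>0$, we have $|Z_n-Z(t)|\le r$ on a fixed neighborhood of $t$ for all large $n$.

Take a ball that contains all points $(X_n(t),Z_n(t)\mathbf 1)$ well inside it. We may assume that the parts of the skeleta $S_n^j$ in this ball have Hausdorff limits $Y^j$, possibly empty. Choose a $C^1$ cell decomposition of $\mathbb R^d\times\mathbb R$ compatible with the sets $\{(x,z):(x,z\mathbf 1)\in Y^j\}$. Each cell is a graph or a band over a cell of $\mathbb R^d$.

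*Choice of a time.* Let $g=X(1)$ and

$$R(t)=Z(t)+2\langle g,X(t)\rangle-|g|^2t-t/4 .$$

Then $R(0)=0$, and $R(1)\ge1/4$ by (6). The upward increments of $R$ obey a modulus of continuity. Hence, at the first passage time of each level in $(0,1/4)$, the function $R$ equals that level. It is thus strictly increasing on an uncountable set of times.

An uncountable subset $\mathcal T$ of these times is regular and is mapped by $(X,Z)$ into a single cell $\Lambda$. Fix $t\in\mathcal T$ that is an accumulation point of $\mathcal T$. Let $p=(X(t),Z(t)\mathbf 1)\in Y^j\setminus Y^{j-1}$. Choose $q_n\in S_n^j$ with $q_n\to p$. These points eventually keep a distance $\delta>0$ from $S_n^{j-1}$. We may assume that $T_{q_n}\to T_*$.

*Tangent vectors.* We claim that every tangent vector $(v,\omega)$ of $\Lambda$ at $(X(t),Z(t))$ satisfies $(v,\omega\mathbf 1)\in T_*$. Given a small $\eta>0$, (L1) provides $\rho>0$, independent of $n$, such that $S_n^j\cap B(q_n,4\rho)$ is a relatively closed manifold with slope at most $\eta$ over $T_{q_n}$.

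Lifting segments shows that each of its points in $B(q_n,\rho)$ lies on an $\eta$-Lipschitz graph over the $\rho$-disc of $q_n+T_{q_n}$, and that this graph is contained in $S_n^j$. Distinct graphs are disjoint. Each contributes an isolated point to $S_n^j\cap(q_n+T_{q_n}^\perp)$, so their number is bounded by uniform finiteness. Near $p$, the set $Y^j$ is therefore covered by finitely many $\eta$-Lipschitz graphs over $T_*$ that pass through $p$. Letting $\eta\to0$ proves the claim.

*Contradiction.* Apply Lemma 2 to such a vector, scaled so that $|v|,|\omega|\le1$. Since $t$ is regular, the fields are defined along $X_n$ between $t$ and any sufficiently close $t'$, for all large $n$. Apply Lemma 3 on this interval and let $n\to\infty$. With $\Delta$ denoting increments from $t$ to $t'$, we get

$$|\langle v,\Delta X\rangle+\omega\Delta t|\le\eta(|\Delta X|+|\Delta t|)+CL|\Delta t|\big(|\Delta Z|+|\Delta t|^a\big).$$

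Since $\eta$ is arbitrary and $Z$ is continuous at $t$,

$$\langle v,\Delta X\rangle+\omega\Delta t=o(|\Delta X|+|\Delta t|). \tag{7}$$

Let $t'\to t$ within $\mathcal T$. Then $\Delta X$ is tangent to the base of $\Lambda$ up to $o(|\Delta X|)$.

If $\Lambda$ is a band, $v$ ranges over the tangent space of the base and $\omega$ is arbitrary. Equation (7) then gives $|\Delta X|+|\Delta t|=o(|\Delta X|+|\Delta t|)$, which is impossible.

If $\Lambda$ is the graph of a function with intrinsic gradient $G$ at $X(t)$, then $\omega=\langle G,v\rangle$. Equation (7) gives $\Delta X/\Delta t\to-G$, and hence $\Delta Z/\Delta t\to-|G|^2$. Therefore

$$\Delta R/\Delta t\to-|G+g|^2-\tfrac14 .$$

This contradicts the monotonicity of $R$ on $\mathcal T$. ∎

### 4.3 Descent at Most Levels

**Lemma 5 (Descent)** *There are constants $c_0,C_0,N$ and a definable family of sets $V(Q,z,r,D)\subset\mathbb R$, each with at most $N$ elements, with the following property. If $r,D>0$ and*

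$$|X(0)-z|\le r,\quad T=C_0r^2/D,\quad e\le c_0D,\quad \operatorname{dist}\big(Q(X(0)),V(Q,z,r,D)\big)\ge D,$$

*then $Q(X(T))\le Q(X(0))-c_0D$.*

*Proof* Let $2r_0$ be the radius from Lemma 2 for $\delta=1$ and $\eta=1/2$, and put $C_0=r_0^{-2}$. Rescale so that $z=0$, $r=r_0$, and $D=T=1$. Let $V$ consist of the $z_1$-coordinates of the points of $S^0$.

The line in (5) meets the hypersurfaces in at most one point, so it is contained in $S^1$. We can therefore apply Lemma 2 at $q=(0,Q(X(0))\mathbf 1)$ with $v=0$ and $\omega=1$. This gives a field on $\mathcal M$ with $|w|\le1/2$ and $\langle w,\nabla Q\rangle\ge1/2$.

Suppose that the conclusion fails. By Lemma 4, $Q$ then varies by at most $Cc_0$ along the path, and $X$ moves by at most $C\sqrt{c_0}$. For small $c_0$, the path stays in $\mathcal M$. Lemma 3 now gives $1/2\le C\sqrt{c_0}+Cc_0$, which is false for small $c_0$. ∎

## 5 Escape from Non-Minimizing Components

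We first steer the iterates away from a non-minimizing component with a cheap control. We then bound the probability that the noise produces such an escape by itself.

### 5.1 Problem Setting for the Controlled Recursion

Let $J$ be as in Theorem 2, and let $\mathcal K$ be a component that is not minimizing. Put $f=J-J(\mathcal K)$. We work in a closed ball $\mathbb B$ that contains a neighborhood of $\{f\le1\}$. Let $x^*(y)$ minimize $f(\cdot,y)$, and write

$$\theta_y=(x^*(y),y),\qquad W(y)=f(\theta_y).$$

By strong convexity, $x^*$ is locally Lipschitz and $|x-x^*(y)|\le C|\nabla f(x,y)|$. The function $W$ is definable on $\{W\le1\}$.

Fix $\varepsilon\in(0,1/20)$. For a small number $\tau$, let

$$\beta=\tfrac12+\varepsilon,\qquad H=\tau^{1-7\varepsilon}.$$

Asymptotic notation refers to $\tau\to0$, and constants may depend on $\varepsilon$. On a grid $0=\sigma_0<\sigma_1<\dots\le1/\tau$ with gaps between $\tau$ and $C\tau$, consider

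$$X_{k+1}=X_k+(\sigma_{k+1}-\sigma_k)\big(u_k-\nabla f(X_k)\big)+\nu_k. \tag{8}$$

The control $u_k$ lies in the $y$-space and depends on the past. Its *cost* is $\sum_k(\sigma_{k+1}-\sigma_k)|u_k|^2$. The disturbance is *admissible* if

$$\Big|\sum_{k\le i<l}\nu_i\Big|\le\tau^{1/2-\varepsilon}(\sigma_l-\sigma_k)^{1/2}\quad\text{for all }k<l. \tag{9}$$

Let $X$ be the linear interpolation. With bounded controls, one step moves $X$ by $O(\tau^{1-\varepsilon})=o(H)$.

Suppose that $u_k=-\nabla h(X_k)$, where $h$ has bounded first and second derivatives along the path. By (9), the forcing relative to $f+h$ satisfies

$$|M(t)-M(s)|\le C\tau^{1-\varepsilon}(|t-s|/\tau)^\beta .$$

This bound includes the error $O(\tau^{1-\varepsilon}|t-s|)$ from evaluating gradients at grid points. On any interval of length at most $1/\tau$, we thus have

$$e\le C\tau^{1-6\varepsilon}=o(H). \tag{10}$$

### 5.2 Transport along a Curve

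We say that the state has *dropped* if $f\le-H$. It is *anchored at $z$* if $|y-z|\le\sqrt H$ and $f\le W(z)+H$ on the segment from the state $(x,y)$ to $\theta_z$. Let

$$j_*=\lceil1/\varepsilon\rceil,\qquad K=H^{-1/(2j_*)}\le\tau^{-\varepsilon},\qquad r_j=K^j\sqrt H,$$

so that $r_{j_*}=1$.

**Lemma 6 (Transport)** *Fix $0\le j\le j_*$, $A\ge1$, and a definable family of curves in the $y$-space. The following holds for small $\tau$. Suppose that the state $(x,y)$ satisfies $f\le AH$. Suppose that a curve of the family joins $y$ to $z$, has diameter at most $Ar_j$, and lies in $\{W\le AH\}$.*

*Then there is a strategy that, against every admissible disturbance, makes the state drop or anchors it at $z$. It takes time $O(K/H)$, has cost $O(K^3H)$, and maintains $f\le CH$ and $|u_k|\le C\sqrt H$.*

*Proof* We start with an observation that applies at all stages. If $|\nabla f|=G\ge\sqrt H$, uncontrolled motion for a short fixed time lowers $f$ by at least $cG^2$. Indeed, $\nabla f$ is Lipschitz, and the disturbance over this time is $o(\sqrt H)$. If $f\le CH$ and $G^2/H$ exceeds a suitable constant, we therefore switch off the control and the state drops. We may consequently assume throughout that

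$$|\nabla f|\le C\sqrt H,\qquad |x-x^*(y)|\le C\sqrt H. \tag{11}$$

We proceed by induction on $j$, for all $A$ and all families of curves.

*Base case.* For $j=0$, the state is within $C\sqrt H$ of $\theta_z$, and $|\nabla f(\theta_z)|\le C\sqrt H$. Use $u=\nabla_yf-(y-z)$. The system $\dot y=z-y$, $\dot x=-\nabla_xf$ converges exponentially to $\theta_z$. For any fixed $\eta>0$, Gronwall's inequality thus puts the state within $\eta\sqrt H$ of $\theta_z$ after a fixed time. For small $\eta$ it is anchored, at cost $O(H)$.

*Two auxiliary functions.* For the step from $j$ to $j+1$, let $\rho=r_j$ and $r=K\rho$. Split the curve into boundedly many arcs of the form $y=g(s)$. Here $s=s(y)$ is a coordinate or its negative, and it increases along the arc. We can arrange that $g$ is $C^2$, that $|g'|\le C$, and that the entries of $g''$ are monotone and of constant sign. Then $|g''|\le C/\rho$ at distance at least $\rho$ from the ends of the parameter interval.

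Arcs with a parameter interval shorter than $3\rho$ are covered by the induction hypothesis. For any other arc, define on the part of $\mathbb B$ over the trimmed interval

$$h(y)=\frac{H}{\rho^2}|y-g(s(y))|^2,\qquad Q=f+h,\qquad Q'=Q-\mu\frac H\rho s(y).$$

The constant $\mu\le1/2$ is chosen below. These functions belong to a definable family with $H,\rho,\mu$ among its parameters. Let $N\ge1$ be its constant from Lemma 5.

A state anchored on the arc has $Q\le A_1H$ for a constant $A_1\ge A+1$. As long as the state has not dropped and $Q\le(A_1+2)H$, we have $f\ge-2H$ and $h\le CH$. By (11), the state is then within $C_1\rho$ of $\theta_{g(s)}$, for a constant $C_1$. In this region, $|\nabla h|\le CH/\rho$ and $\|\nabla^2h\|\le C$.

*Cut points.* We cut the parameter interval at its ends and at three further sets of points.

1. Let $D=H/(5N)$, and consider the levels $A_1H+5iD$ for $0\le i\le N$. For every $s$, one of them has distance at least $2D$ from $V(Q,\theta_{g(s)},C_1\rho,D)$. Cut so that a single level $L$ has this property throughout each open interval.
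2. Cut so that the set
$$\mathcal E=\{y:|y-g(s(y))|\le C_1\rho,\ W(y)\le(A_1+2)H\}$$
is topologically trivial over each open interval, with respect to the map $s$.
3. Fix a ball $B(z_0,C_2r)$ that contains all the states described above. Cut at the points $s_v=-v\rho/(\mu H)$ for $v\in V(Q',z_0,C_2r,H)$.

By definability, the number of cuts is bounded independently of $\tau$. Let $\Delta=(A_1+4)\rho/\mu$, and remove the open $2\Delta$-neighborhoods of all cuts.

Each removed piece of the curve has diameter $O(\rho)$. The induction hypothesis moves the state across it and anchors it at the far end. When the state starts from an anchor, we prepend the projected anchoring segment to the piece. On that segment, $W\le(A+1)H$.

*Crossing a remaining interval.* Let $[s_-,s_+]$ be a remaining interval, with the state anchored at $g(s_-)$. Apply

$$u=-\nabla h+\mu(H/\rho)\nabla s$$

until the state drops or $s\ge s_+$. We show that $Q<(A_1+2)H$ and $s>s_--\Delta$ throughout. The following estimates apply up to a first violation, and so exclude it.

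Divide time into rounds of length $C_0(C_1\rho)^2/D$. Relative to $Q$, the constant push is part of the forcing. By (10), each round has $e\le C\mu^2H+o(H)$. Choose $\mu$ so small that $e\le c_0D$ and that Lemma 4 limits the increase of $Q$ within a round to $D$. A round that starts with $Q\in[L-D,L]$ lowers $Q$ by Lemma 5. A round that starts below $L-D$ ends below $L$. Thus $Q\le L+D<(A_1+2)H$ at all times.

Next divide time into rounds of length $T'=C_0(C_2r)^2/H$. Relative to $Q'$, we have $e=o(H)$. Since $|s-s_v|\ge\Delta$ and $|Q|\le(A_1+2)H$, the value of $Q'$ has distance at least $H$ from every $v$. Each complete round therefore lowers $Q'$ by $c_0H$, and within a round it rises by at most $o(H)$. This implies

$$s\ge s_--\rho-(A_1+3)\rho/\mu>s_--\Delta .$$

The total decrease available to $Q'$ is $O(KH)$, so there are $O(K)$ rounds. The duration is $O(Kr^2/H)=O(K/H)$. The cost is

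$$O(Kr^2/H)\cdot O(H^2/\rho^2)=O(K^3H).$$

*Returning to the curve.* Suppose that the state has not dropped, and let $y$ be its final position. The projected anchoring segment, the projected path, and the arc all lie in $\mathcal E$, over one interval of triviality. Hence $y$ and $g(s(y))$ lie in the same connected component of the slice of $\mathcal E$ at $s(y)$.

They are joined in this slice by a curve from a definable family. That curve has diameter $O(\rho)$ and lies in $\{W\le(A_1+2)H\}$. Append the short piece of the arc back to $g(s_+)$. The induction hypothesis now anchors the state at $g(s_+)$ or makes it drop.

We have used boundedly many crossings and boundedly many applications of the induction hypothesis. This proves the bounds on time and cost. ∎

**Lemma 7 (Escape)** *There are $\delta_0>0$ and a neighborhood $U$ of $\mathcal K$ with the following property for small $\tau$. From any state in $U$, a strategy reaches $\{f\le-\delta_0\}$ before time $1/\tau$, against every admissible disturbance. It stays in $\{f\le1\}$, uses controls of size $O(\sqrt H)$, and has cost $O(\tau^{1-10\varepsilon})$.*

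*Proof* Apply Lemma 5 to $f$, with the center and radius of $\mathbb B$. For small $D$, the set $V$ consists of finitely many definable functions $v_i(D)$. Each ratio $v_i(D)/D$ has a limit in $[-\infty,\infty]$ as $D\to0$. Hence there are $c,\delta_0\in(0,1/2)$ such that each level $z$ with $0<|z|\le2\delta_0$ has distance at least $D=c|z|$ from the corresponding set $V$.

By (10) and Lemma 5, uncontrolled motion from a level with $H\le|z|\le2\delta_0$ lowers $f$ by a fixed fraction of $|z|$ in time $C/|z|$. By Lemma 4, $f$ rises by only $o(H)$ on the way. Summing geometric series, uncontrolled motion leads from level $\delta_0/2$ to level $H$, and from $-H$ to $-\delta_0$, in time $O(1/H)$.

Decrease $\delta_0$ so that $(0,\delta_0]$ contains no critical value. Let $\Omega$ be the connected component of $\{f\le\delta_0\}$ that contains $\mathcal K$. Let $U\subset\Omega\cap\{f<\delta_0/2\}$ be a neighborhood of $\mathcal K$. From $U$, uncontrolled motion reaches $\Omega\cap\{f\le H\}$. This set is connected, because the gradient flow retracts $\Omega$ onto it.

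Since $\mathcal K$ is not minimizing, $\Omega$ contains a fixed point $(x^-,y^-)$ with $f<0$. Join the state to this point within $\{f\le H\}$ by a curve from a definable family. Its projection lies in $\{W\le H\}$. Apply Lemma 6 with $j=j_*$. For small $\tau$, a state anchored at $y^-$ has dropped, so the state drops in either case. Uncontrolled motion completes the escape.

The total time is $O(K/H)=o(1/\tau)$, and the cost is $O(K^3H)=O(\tau^{1-10\varepsilon})$. ∎

All curves and cuts can be selected definably, so the strategy is measurable.

### 5.3 Proof of Theorem 2

We use the ODE method in the following form [2, Proposition 4.1, Theorem 5.7, Proposition 6.4]. If the iterates are bounded, the noise has the property in Lemma 1, and the critical values have empty interior, then the limit set is a connected set of stationary points. Thus $\theta_n$ converges to a component. There are countably many components, so it suffices to exclude a fixed non-minimizing component $\mathcal K$.

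Choose $\varepsilon$ with $10\varepsilon\kappa<1$. For large $k$, let $\tau=k^{-\kappa}$ and divide the time range $[2^k,2^{k+1}]$ into windows of length about $2/\tau$. By (2), only $O(k^{2\kappa})$ exceptional steps occur up to time $2^{k+1}$. At least $c2^kk^{-\kappa}$ windows therefore contain none. In these windows, $\alpha_n\le C\tau$ and $\alpha_nb_n^2\asymp\tau$.

Condition on the past at the start of such a window, and suppose that the iterate lies in $U$. Group the steps into blocks of duration between $\tau$ and $C\tau$. These define the grid in (8).

We implement the strategy of Lemma 7 by a change of measure. Let $u$ be the control of the current block. By (4), $u$ lies in the range of $\Sigma_n$. For $v=\Sigma_n^+u$, we have $v^\top\Sigma_nv=\langle v,u\rangle\le|\Pi v||u|$. Using (4) again gives

$$v^\top\Sigma_nv\le\frac{|u|^2}{\lambda b_n^2}\le\frac{C\alpha_n|u|^2}{\tau}. \tag{12}$$

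All atoms have mass at least $\lambda$, and $u=o(1)$. Hence $|\langle v,\xi_n\rangle|\le1/2$.

Multiply the conditional law of step $n$ by $1-\langle v,\xi_n\rangle$. Under the new law $\tilde{\mathbb P}$, the conditional mean of $\xi_n$ is $-u$. Switch off the control if the iterate leaves $\mathbb B$, if (9) fails, or if a bound of Lemma 7 would be exceeded. By (12), the density $\mathcal L$ of $\tilde{\mathbb P}$ over the window satisfies

$$\mathbb E\,\mathcal L^2\le\exp(C\tau^{-10\varepsilon}).$$

Under $\tilde{\mathbb P}$, the terms $\alpha_n(\xi_n+u)$ are martingale differences of size $O(\sqrt{\alpha_n\tau})$. Apply the maximal Azuma inequality to the $O(\tau^{-4})$ pairs of grid points. With probability at least $1/2$, all partial sums between any two grid points at time distance $t$ are at most $\tau^{1/2-\varepsilon/2}\sqrt t$.

On this event, the iterates move by $O(\tau^{1-\varepsilon/2})$ within a block. Freezing the gradient in each block adds an error $O(\tau^{1-\varepsilon/2}t)$ over a time $t\le1/\tau$. Thus (9) holds, and the strategy succeeds. The Cauchy–Schwarz inequality gives

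$$\mathbb P(\text{the iterates reach }\{f\le-\delta_0\}\text{ in the window})\ge\tfrac14\exp(-Ck^{10\varepsilon\kappa}).$$

These bounds have an infinite sum over all windows, because $10\varepsilon\kappa<1$. By the conditional Borel–Cantelli lemma, almost every run that eventually stays in $U$ has $f(\theta_n)\le-\delta_0$ infinitely often. Convergence to $\mathcal K$ therefore has probability zero. ∎

## 6 Bounded Baselines and Polynomial Step Sizes

The next result shows that Theorem 1 does not hold with the bounded baselines and Robbins–Monro step sizes of [7]. Replacing square summability by summability of a higher power does not help.

**Theorem 3 (A saddle that traps the iterates)** *For every integer $p\ge2$, there is an instance that satisfies Assumption 1, has bounded losses and a constant baseline $b$, and has a stationary point $\theta^\circ$ that is not a local minimizer, with the following property.*

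*Let $\alpha_n$ be nonincreasing with $\sum\alpha_n=\infty$ and $\sum\alpha_n^p<\infty$. For large $n_0$ and a suitable starting point, the algorithm of [7] with step sizes $\alpha_{n_0+n}$ converges to $\theta^\circ$ with probability at least $1/2$. The same holds with the baseline $b\zeta_n$. In both cases, the $\psi$-noise has positive definite covariance near $\theta^\circ$.*

*Proof* Let $k=15p$, $m=13k+17$, and $\psi=(u,w)\in\mathbb R^m\times\mathbb R$. We take $\bar T=1$ and losses that do not depend on $\phi$, so that $\phi_n\to0$.

*The instance.* Consider an example with one action that has feature vector $v$ and an arbitrary loss, and $l$ actions with zero features and zero loss. It contributes a multiple of $e^{\langle v,\psi\rangle}/(e^{\langle v,\psi\rangle}+l)$ to $J$. For large $l$, the first six derivatives of $s\mapsto e^s/(e^s+l)$ at zero are nonzero.

Rescaling $v$ separates the degrees, and powers of linear forms span the homogeneous polynomials. Finitely many examples therefore give

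$$J=\text{const}+\gamma_1|\phi|^2+|u|^2w^2+|u|^6-w^6+O(|\psi|^7),$$

with an analytic remainder. The origin $\theta^\circ$ is stationary and is not a local minimizer.

Add examples with zero loss so that the score covariance at the origin is a multiple of the identity, and rescale the losses to retain $J$. Adding a constant makes the losses nonnegative. For large $b$, the eigenvalues of the $\psi$-noise covariance near the origin lie in an interval $[\lambda,2\lambda]$ with $\lambda>0$.

*The trap.* Let $I=|u|^2-w^2$ and $R=w^2/|u|^2$. The function $I$ is the familiar invariant of the gradient flow of $|u|^2w^2$ [10]. For small $r_0$, consider the region

$$R\le\tfrac12,\qquad \alpha_n^{2/5}\le I\le r_0 .$$

There we have $I\le|\psi|^2\le3I$ and

$$\langle\nabla I,\nabla J\rangle\asymp I^3,\qquad \langle\nabla R,\nabla J\rangle=4w^2(1-R)+O(I^2). \tag{13}$$

One step changes $I$ by $O(\alpha_n\sqrt I)=o(I)$. Start at $w=0$ and $I=r_0/4$. To leave the region, the iterates must cross one of three layers. We bound the probability of a crossing that starts at step $n$.

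First consider $I<c\alpha_i^{1/3}$, where $i$ is the current step and $c$ is small. The conditional moments satisfy

$$\mathbb E\,\Delta I\ge(m-4)\lambda\alpha_i^2,\qquad \mathbb E(\Delta I)^2\le25\lambda\alpha_i^2I.$$

Since $m-4=13(k+1)$, Taylor's formula shows that $I^{-k}$ is a supermartingale in this layer. On entry, $I\ge c\alpha_n^{1/3}/2$. The probability of reaching $I<\alpha_i^{2/5}\le\alpha_n^{2/5}$ is thus at most $C\alpha_n^{k/15}=C\alpha_n^p$.

Next consider $R>1/4$. The increments of $R$ are $O(\alpha_i/\sqrt I)$, and by (13) their conditional means are at most $-c\alpha_iI$. Since $I^2/\alpha_i\ge\alpha_n^{-1/5}$, Hoeffding's lemma shows that $\exp(c'\alpha_n^{-1/5}R)$ is a supermartingale for small $c'$. A crossing has probability at most $\exp(-c\alpha_n^{-1/5})$.

Finally, for $I>r_0/2$, the same argument applied to $I$ gives the bound $\exp(-c/\alpha_n)$.

The sum of these bounds over $n\ge n_0$ is below $1/2$ for large $n_0$. By (13), the only stationary point with $w^2\le|u|^2/2$ and $I\le r_0$ is the origin. The noise is bounded and $\sum\alpha_n^p<\infty$, so it has the averaging property of Lemma 1 [2, Proposition 4.2]. As in Section 5.3, all limit points are stationary. Almost every run that stays in the region therefore converges to $\theta^\circ$. ∎

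## 7 Discussion and Related Work

Theorem 1 strengthens the conclusion of [7, Theorem 1], admits more step sizes, and removes the boundedness of the loss. In return, it uses a dithered baseline, a softmax policy, and convex subanalytic losses. It does not cover every model allowed in [7], but it covers the one that is implemented there.

*Avoidance of saddles* goes back to Pemantle [22] and Brandière and Duflo [4]. Mertikopoulos et al. [20] treat manifolds of strict saddles, and Zhang et al. [25] obtain second-order guarantees for a modified policy-gradient method. These results rely on negative curvature. Karatapanis [16] shows in one dimension that degenerate saddles can attract when the step sizes decay quickly. Li [18] studies non-minimizing attraction for subgradient methods. Theorem 3 provides smooth examples for every polynomial rate of decay, while Theorem 2 needs no condition on the saddles.

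*Large-deviation methods* [12] are the closest precedent for Theorem 2, and they are the source of the change of measure in Section 5.3. Azizian et al. [1] show that the long-run distribution of constant-step stochastic gradient descent favors minimizing components. Estimates of this type are accurate up to a factor $\exp(o(1/\tau))$. That accuracy does not suffice for a fixed schedule with $\tau(t)\log t\to0$, which is why we need Lemma 7. Annealing with injected isotropic Gaussian noise reaches global minima in probability [13]. Our conclusion is local, but it holds almost surely and uses only the directions supplied by the sampled scores.

*Stratifications* are used to analyze subgradient sequences in [5,17]; Lai and Song [17] work with Lipschitz stratifications. The description of limiting motion by gradients along strata follows the projection formula of Bolte et al. [3]. We combine these ideas with the uniform stratifications of Halupczok and Yin [14] and the selection theorem of Fefferman and Shvartsman [11].

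Our results have three limitations. They are asymptotic and give no rate. They give convergence to a single point only when the limiting component is a point. For bounded baselines, they leave open the step sizes that decay faster than every negative power of $\log n$ but more slowly than every negative power of $n$.

## 8 Conclusion

For softmax decoders with smooth, convex, Lipschitz, subanalytic losses, we draw three conclusions. (a) For every Robbins–Monro schedule, an explicit dither of the baseline makes online policy-gradient learning converge almost surely to a connected set of local minimizers. (b) For step sizes $(\log n)^{-\kappa}$ with $\kappa>1$, a dither of constant amplitude suffices, and none is needed if the sampling noise satisfies (4). (c) With bounded baselines, no polynomial rate of decay gives this guarantee for all instances.
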